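# How often can a quasi-posterior be updated? Coherent updating in nonparametric instrumental variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-posterior of the nonparametric instrumental variables model is regarded as a Gibbs posterior, yet it cannot serve as the prior for the next batch of data. We ask whether any quasi-likelihood allows this, and at what cost. Let $n$ observations arrive in batches of size $b$, and let each batch multiply the current distribution of the structural function by a factor that depends on that batch alone. For $b=1$ no choice of factors is consistent, even for a two-point prior. For $b\ge2$, smoothness $s$ and degree of ill-posedness $r$, the optimal rate is
$$\max\{n^{-s/(2s+2r+1)},\ (nb)^{-s/(2s+4r+2)}\}.$$
The lower bound is in logarithmic score and covers all polynomially bounded losses. Thus the minimax rate $\varepsilon$ survives a number of updates of order $\varepsilon^{-2}$, and no more. For smooth Fisher consistent losses we also prove an information inequality, which shows the same loss of efficiency at each fixed, nondegenerate distribution.

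## 1. Introduction

### 1.1. Overview

Consider a scalar response $Y$, an endogenous regressor $X\in[0,1]$ and an instrument $W\in[0,1]$, related by the nonparametric instrumental variables (NPIV) model
$$Y=g_0(X)+U,\qquad \mathbb E[U\mid W]=0.\tag{1}$$
Recovering $g_0$ means inverting the operator $(Kg)(w)=\int g(x)f_{X,W}(x,w)\,dx$, which is compact and unknown. If $g_0$ has smoothness $s$ and $K$ is ill-posed of degree $r$, the minimax $L_2$ rate is $\varepsilon_n^*=n^{-s/(2s+2r+1)}$ [6, 13].

Kato [15] attained this rate with a quasi-posterior. It multiplies a prior on $g$ by $\exp\{-\frac12\sum_i\hat m^2(W_i,g)\}$, where $\hat m(\cdot,g)$ is the series regression of $Y-g(X)$ on $W$. He interpreted the result as a Gibbs posterior ([15], Proposition 1).

A central argument for Gibbs posteriors is *coherence*: updating with one batch and then with another agrees with updating with both at once [2]. The quasi-posterior lacks this property, because $\hat m$ is fitted to the whole sample. The failure can be complete. On a single observation the series regression interpolates. Applying the construction one observation at a time therefore multiplies the prior by $\exp\{-\frac12\sum_i(Y_i-g(X_i))^2\}$, and the instrument disappears.

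Is this a defect of one quasi-likelihood, or of all of them? With batches of size $b$, we obtain the following answers.

1. If $b=1$, no coherent update is consistent (Proposition 1).
2. If $b\ge2$, the optimal rate for coherent updates is
$$\varepsilon_n=\max\{n^{-s/(2s+2r+1)},\ (nb)^{-s/(2s+4r+2)}\}\tag{2}$$
(Theorems 1 and 2). It has the order of $\varepsilon_n^*$ if and only if the number of updates $n/b$ is $O((\varepsilon_n^*)^{-2})$.
3. The variance term behind (2) is present for every smooth Fisher consistent loss, even if the distribution of the data is known up to an arbitrarily small perturbation (Theorem 3).

For example, if $s=2$ and $r=1$, bounded batches slow the rate from $n^{-2/7}$ to $n^{-1/5}$, and batches of size $n^{3/7}$ are needed to restore it.

### 1.2. Literature review and contributions

Quasi-posteriors for moment models were developed in [7]. For NPIV, Liao and Jiang [16] proved consistency, and Kato [15] obtained optimal rates and a Bernstein–von Mises theorem. Wang et al. [22] and Kankanala [14] treated Gaussian process priors, the latter for general nonlinear restrictions. All of these use a criterion built from the whole sample, which is the case $b=n$. Coherence is studied from the decision-theoretic side in [2, 17]. To our knowledge, its effect on attainable rates in instrumental variables models has not been studied.

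The closest ideas come from the theory of elicitation. Casalaina-Martin et al. [3] study losses that depend on several observations, and rule out such losses by intersecting mixtures of level sets. Proposition 1 is a finite-sample version of that argument. Symmetry of the Hessian restricts which estimating equations are gradients of losses [10]. Dimitriadis, Fissler and Ziegel [8] derived from this an efficiency gap between M- and Z-estimators of multiple quantiles and related functionals. Theorem 3 starts from the same symmetry and gives a bound in terms of batch size, dimension and ill-posedness.

Our upper bound multiplies two independent estimates of the moments. This is a familiar device, related to jackknife instrumental variables [1] and to U-statistic losses [23]. See [20] for NPIV with many weak instruments. Online GMM algorithms such as [5] carry an estimate of the first stage from batch to batch, so they are not updates of a distribution on $g$ alone.

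The main contribution is the lower bound of Theorem 2. A reduction to testing cannot give it directly, since the data do determine $g_0$ at rate $\varepsilon_n^*$. We construct a coupling under which every additive loss, after a conditional averaging, depends on the data only through a much noisier Gaussian observation of $g_0$.

### 1.3. Organization and notation

Section 2 defines coherent updates. Section 3 states the rate theorems and Section 4 the information inequality. Proofs are in Section 5, and Section 6 discusses the scope of the results.

We write $\|\cdot\|$ for the $L_2[0,1]$ norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. The singular values of $K$ are $\kappa_1\ge\kappa_2\ge\cdots$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $b$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-d})$ for every $d$, uniformly over the distributions considered.

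## 2. Coherent updating: Informal discussion

Let $\mathcal D_n$ be an i.i.d. sample of size $n=mb$, divided into batches $Z_1,\dots,Z_m$ of size $b=b_n$. A *coherent update* is given by real-valued measurable losses $\ell=(\ell_1,\dots,\ell_m)$. Batch $t$ multiplies the current distribution by $e^{-\ell_t(g;Z_t)}$, so that
$$\Pi(dg\mid\mathcal D_n)\propto e^{-L_n(g)}\,\Pi(dg),\qquad L_n(g)=\sum_{t=1}^m\ell_t(g;Z_t).\tag{3}$$
The losses may depend on $n$ and on the constants of the model. Any temperature is absorbed in them.

Single observations do not suffice. The class $\mathcal F$ below is defined in Section 3.2.

**Proposition 1.** *There are two functions $g_+\ne g_-$ and four distributions in $\mathcal F$, each with $g_0\in\{g_+,g_-\}$, with the following property. For $b=1$, every $n$, every loss and every prior on $\{g_+,g_-\}$, one of the four distributions satisfies*
$$\mathbb P\{\Pi(\{g_0\}\mid\mathcal D_n)\le1/2\}\ge1/4 .$$

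*Proof.* See Section 5.2.

For $b\ge2$, the rate (2) can be anticipated as follows. On a sieve of dimension $k$, a high-frequency perturbation of $g$ moves the $k$ moments by an amount of order $k^{-r}$, in a direction determined by $K$. The loss $\ell_t$ must learn this direction from batch $t$ alone, with squared error $k/b$. It should therefore retain a fraction $\min(1,bk^{-2r-1})$ of the information. The variance $k^{2r+1}/n$ becomes
$$\frac{k^{2r+1}}{n}+\frac{k^{4r+2}}{nb},\tag{4}$$
and balancing this against the squared bias $k^{-2s}$ gives (2).

A lower bound needs some care about the prior. If prior and loss were designed together, nearly identical functions could serve as labels for different values of $K$, and (3) could imitate a full Bayesian analysis of the nuisance parameter. We therefore ask a loss to work for the net priors of [11], which are uniform on separated sets. The loss is allowed to know the net.

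## 3. Main results

### 3.1. Posterior construction

As in [15], let $\{\phi_l\}$ be a Cohen–Daubechies–Vial wavelet basis of $L_2[0,1]$ of regularity greater than $s$, with coarsest level $J_0\ge1$. Level $j\ge J_0$ consists of the indices $2^j<l\le2^{j+1}$. Put $\phi^J=(\phi_1,\dots,\phi_{2^J})^\top$, let $V_J$ be the span of these functions, and let $P_J$ be the projection on $V_J$. Let $\mathcal G$ be a fixed ball centered at zero in $B^s_{2,2}$ or $B^s_{\infty,\infty}$, with $s>1/2$.

We use the following standard facts ([12], Chapter 4).

- $V_{J_0}$ contains the constants, $|\phi^J|\le C2^{J/2}$, and the sum of $|\phi_l|$ over level $j$ is at most $C2^{j/2}$.
- A fixed fraction of the wavelets of each level are supported on pairwise disjoint intervals.
- For $g\in\mathcal G$, the functions $g$ and $P_Jg$ are uniformly bounded, and $\|g-P_Jg\|\le C2^{-Js}$.
- An $\varepsilon$-separated subset of $\mathcal G$ has log-cardinality at most $C\varepsilon^{-1/s}$.
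- $\mathcal G$ contains every combination of level-$j$ wavelets with coefficients bounded by $c2^{-j(s+1/2)}$.

Let $b\ge2$ and
$$k_n=\min\{n^{1/(2s+2r+1)},\ (nb)^{1/(2s+4r+2)}\},$$
so that $\varepsilon_n=k_n^{-s}$. Choose $k=2^J$ in $(k_n/2,k_n]$ and put $h=\min(\lfloor b/2\rfloor,\lceil k^{2r+1}\rceil)$.

Within each batch, form $\lfloor b/(2h)\rfloor$ pairs of groups of $h$ observations, all disjoint. Call the pairs from all batches $(I_{u1},I_{u2})$, $u=1,\dots,N$. The *split loss* is
$$L_n(g)=h\sum_{u=1}^NQ_{u1}(g)^\top Q_{u2}(g),\qquad Q_{u\iota}(g)=\frac1h\sum_{i\in I_{u\iota}}\phi^J(W_i)\{Y_i-P_Jg(X_i)\}.\tag{5}$$
It has the form (3), because each pair lies within one batch.

### 3.2. Basic assumptions

Let $C_1$ be a sufficiently large constant, depending on $r$, $\mathcal G$ and the basis. Let $\mathcal F$ be the class of distributions that satisfy (1) and the following conditions.

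**Assumption 1.** $f_{X,W}\le C_1$ and $\mathbb E[\exp(|U|/C_1)\mid W]\le2$.

**Assumption 2.** $K$ is injective and $g_0\in\mathcal G$.

**Assumption 3.** For every $J\ge J_0$, the smallest singular value $\tau_J$ of $\mathbb E[\phi^J(W)\phi^J(X)^\top]$ is at least $C_1^{-1}2^{-Jr}$, and
$$|\mathbb E[\phi^J(W)(g_0-P_Jg_0)(X)]|\le C_1\tau_J\|g_0-P_Jg_0\|.$$

These are the assumptions of [15] in the mildly ill-posed case, with two changes. The errors have lighter tails, and we omit the eigenvalue condition on the distribution of $W$. In our lower bounds $W$ is uniform, so that condition holds there.

We take $r>1/2$. This is no restriction: since $\tau_J\le\kappa_{2^J}$ and $\sum\kappa_l^2<\infty$, the class is otherwise empty.

### 3.3. Main results: General theorems

For a finite set $\Theta\subset\mathcal G$ with uniform prior $\Pi_\Theta$, define the worst-case logarithmic score
$$\mathcal S_n(\ell,\Theta)=\sup_{P\in\mathcal F:\ g_0\in\Theta}\mathbb E_P\big[-\log\Pi_\Theta(\{g_0\}\mid\mathcal D_n)\big].$$
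Ignoring the data gives the score $\log|\Theta|$. A score tending to zero implies that the posterior concentrates on $g_0$.

**Theorem 1.** *Let $2\le b\le n$ and use the split loss (5). Both statements below hold for a sufficiently large constant $D$.*

*(i) Let the prior on $V_J$ have a coefficient density $\pi_n$ supported in $[-C_2,C_2]^k$, for a constant $C_2$. Suppose that $\sup\pi_n\le e^{C_2k}\pi_n(\beta)$ whenever $\beta$ is within $\varepsilon_n$ of the coefficient vector of $P_Jg$ for some $g\in\mathcal G$. Then, w.o.p. over $\mathcal F$,*
$$\Pi(g:\|g-g_0\|>D\varepsilon_n\mid\mathcal D_n)\le e^{-k},$$
*and the posterior mean is within $2D\varepsilon_n$ of $g_0$.*

*(ii) $\mathcal S_n(\ell,\Theta)\to0$ uniformly over all $D\varepsilon_n$-separated sets $\Theta\subset\mathcal G$. For these priors, $\Pi_\Theta(\{g_0\}\mid\mathcal D_n)\ge1-e^{-k}$ w.o.p. whenever $g_0\in\Theta$.*

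*Proof.* See Section 5.1.

**Remark 1.** Part (i) covers product priors whose marginal density is supported on a large interval and bounded above and below there. Bounded support makes every intermediate posterior proper. If only $\mathbb E[U^2\mid W]\le C_1$ is assumed, the variance bounds in the proof and Markov's inequality still give contraction in probability at rate $M_n\varepsilon_n$, for any $M_n\to\infty$.

Call a sequence of losses *polynomially bounded* if, for some $d$, all large $n$, all $t$ and all $g\in\mathcal G$,
$$|\ell_t(g;Z_t)|\le n^d\Big(1+\max_{i\in\text{batch }t}|Y_i|\Big)^d .$$
This holds for (5) and for the loss of [15] applied to each batch. It is preserved when a loss is multiplied by a power of $n$. It requires no convexity, continuity or Fisher consistency.

**Theorem 2.** *Let $2\le b\le n$. There are $c>0$ and $c\varepsilon_n$-separated sets $\Theta_n\subset\mathcal G$, with $\log|\Theta_n|\ge c\varepsilon_n^{-1/s}$, such that every polynomially bounded sequence of losses satisfies, for all large $n$,*
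$$\mathcal S_n(\ell,\Theta_n)\ge\tfrac13\log|\Theta_n| .$$
*Moreover, for some $d'$ and all large $n$,*
$$\sup_{P\in\mathcal F:\ g_0\in\Theta_n}P\big\{\Pi_{\Theta_n}(\{g_0\}\mid\mathcal D_n)\le|\Theta_n|^{-1/4}\big\}\ge n^{-d'} .$$

*Proof.* See Section 5.2.

At separation $D\varepsilon_n$ one loss has vanishing score for all nets. At separation $c\varepsilon_n$ there is a net on which no polynomially bounded loss improves on the prior by more than a factor of three. So (2) is the optimal rate, both in logarithmic score and for contraction with overwhelming probability. It has the order of $\varepsilon_n^*$ exactly when $b\gtrsim n^{(2r+1)/(2s+2r+1)}$.

## 4. Regular losses: An information inequality

Theorem 2 uses a large family of operators. We now show that the second term of (4) also appears at a single distribution, in the asymptotic variance.

Fix $b$ and $k=2^J\ge8$. Let $P$ satisfy (1) with $K$ injective and $g_0=\beta_0^\top\phi^J$, and suppose that
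$$C_1^{-1}\le f_{X,W}\le C_1,\qquad|U|\le C_1,\qquad\operatorname{Var}(U\mid X,W)\ge C_1^{-1}.\tag{6}$$
Put $\mu(W)=\mathbb E[\phi^J(X)\mid W]$ and $\sigma^2(W)=\mathbb E[U^2\mid W]$. The semiparametric variance bound for $\beta_0$ is $\Sigma=(\mathbb E[\mu\mu^\top/\sigma^2])^{-1}$ [4].

Call a loss $\ell(\beta;Z)$ on batches of size $b$ *regular at $P$* if it satisfies two conditions.

- (R1) It is twice continuously differentiable near $\beta_0$, with second derivatives dominated by an integrable function. The gradient $\nabla\ell(\beta_0;Z)$ is square integrable, and $H=\mathbb E\nabla^2\ell(\beta_0;Z)$ is nonsingular.
- (R2) For some $\epsilon>0$, we have $\mathbb E_{P'}\nabla\ell(\beta;Z)=0$ whenever $|\beta-\beta_0|<\epsilon$, $|dP'/dP-1|<\epsilon$ and $\mathbb E_{P'}[Y-\beta^\top\phi^J(X)\mid W]=0$.

Condition (R2) is local Fisher consistency. The loss may be designed with knowledge of $P$.

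Let $\mathcal V=bH^{-1}\mathbb E[\nabla\ell\,\nabla\ell^\top]H^{-1}$, with gradients evaluated at $\beta_0$. Under the usual conditions [7], this is the asymptotic covariance of $\sqrt n(\hat\beta-\beta_0)$, where $\hat\beta$ is the posterior mean. It does not depend on the prior or the temperature.

**Theorem 3.** *If a loss is regular at $P$, then $b\ge2$ and*
$$\operatorname{tr}\mathcal V\ \ge\ \operatorname{tr}\Sigma+\frac{c\,k^2}{(b-1)\,\kappa_{k/8}^4},\qquad \operatorname{tr}\Sigma\ge\frac{c\,k}{\kappa_{k/8}^2},$$
*where $c>0$ depends only on $C_1$.*

*Proof.* See Section 5.3.

If $\kappa_l\le Cl^{-r}$, then $\operatorname{tr}\mathcal V/n$ is at least a constant multiple of (4).

**Remark 2.** The estimating equation $\sum_i\mu(W_i)\sigma^{-2}(W_i)\{Y_i-\beta^\top\phi^J(X_i)\}=0$ is additive over single observations. It is unbiased throughout the model and has sandwich covariance $\Sigma$ at $P$. The extra term in Theorem 3 therefore comes entirely from requiring the equation to be the gradient of a loss, which is what a Gibbs posterior needs.

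## 5. Proofs

We use three inequalities for a sum $S=\sum_{u\le N}\zeta_u$ of independent centered vectors in a Euclidean space. Their constants do not depend on the dimension. Write $\|\zeta\|_\nu=(\mathbb E|\zeta|^\nu)^{1/\nu}$ for $\nu>2$, and let $\varsigma^2$ be the largest eigenvalue of the covariance of $S$.

- (MZ) The Marcinkiewicz–Zygmund inequality: $\|S\|_\nu\le C_\nu\sqrt N\max_u\|\zeta_u\|_\nu$.
- (FN) The Fuk–Nagaev inequality of [9]: $\mathbb P(|S|\ge2\mathbb E|S|+x)\le e^{-x^2/(3\varsigma^2)}+C_\nu x^{-\nu}\sum_u\|\zeta_u\|_\nu^\nu$.
- (P) Pinelis's inequality [19]: if $|\zeta_u|\le a_u$, then $\mathbb P(|S|\ge x)\le2\exp\{-x^2/(2\sum a_u^2)\}$.

### 5.1. Proof of Theorem 1

Write $\phi=\phi^J$, $\tau=\tau_J$, $\varepsilon=\varepsilon_n$ and $\Phi=\mathbb E[\phi(W)\phi(X)^\top]$. The definitions give $n/4\le Nh\le n/2$, $n\ge k^{2s+2r+1}$ and $nh\ge k^{2s+4r+2}/3$. Hence
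$$\frac{\sqrt k}{\tau\sqrt n}+\frac{k}{\tau^2\sqrt{nh}}\le C\varepsilon,\qquad\frac kN\le Ck^{1-2s}.\tag{7}$$
Also $k$ grows at least as a positive power of $n$.

Let $\beta,\beta_0$ be the coefficient vectors of $P_Jg,P_Jg_0$, and put $\theta=\Phi(\beta-\beta_0)$. Write $Q_{u\iota}=Q_{u\iota}(g_0)$ and define the centered matrices
$$E_{u\iota}=\frac1h\sum_{i\in I_{u\iota}}\phi(W_i)\phi(X_i)^\top\Phi^{-1}-I .$$
Then $Q_{u\iota}(g)=Q_{u\iota}-(I+E_{u\iota})\theta$, so that
$$L_n(g)-L_n(g_0)=Nh\{\theta^\top(I+\Delta)\theta-\theta^\top z\},\tag{8}$$
where
$$\Delta=\frac1N\sum_u(E_{u1}^\top+E_{u2}+E_{u1}^\top E_{u2}),\qquad z=\frac1N\sum_u\{(I+E_{u1})^\top Q_{u2}+(I+E_{u2})^\top Q_{u1}\}.$$

**Lemma 1.** *There is a constant $D_0$ such that, w.o.p., $\|\Delta\|_F\le1/2$ and $|z|\le D_0\tau\varepsilon$.*

*Proof.* For unit vectors $v,v'$, Assumptions 1–3 give
$$\mathbb E(v^\top E_{u\iota}v')^2\le\frac{C_1}{h\tau^2},\qquad\operatorname{Var}(v^\top Q_{u\iota})\le\frac Ch,\qquad|\mathbb EQ_{u\iota}|\le C\tau\varepsilon .$$
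In particular $\mathbb E|Q_{u\iota}|^2\le C(\tau^2\varepsilon^2+k/h)$ and $\mathbb E|E_{u\iota}v|^2\le Ck/(h\tau^2)$. The two groups of a pair are independent. Conditioning on one of them and using (7), we obtain
$$\operatorname{Var}(v^\top z)\le C\Big(\frac1n+\frac k{nh\tau^2}\Big)\le\frac{C\tau^2\varepsilon^2}k,\qquad\mathbb E(v^\top\Delta v')^2\le C\Big(\frac1{n\tau^2}+\frac k{nh\tau^4}\Big)\le\frac{C\varepsilon^2}k .$$
Thus $\tilde z=(z-\mathbb Ez)/(\tau\varepsilon)$ has $\mathbb E|\tilde z|\le C$ and $\varsigma^2\le C/k$. For $\Delta$, viewed as a vector, $\varsigma^2\le\mathbb E\|\Delta\|_F^2\le Ck^{1-2s}$.

By (MZ) and $|\phi|\le C\sqrt k$, with matrices measured in Frobenius norm,
$$\|E_{u\iota}\|_\nu\le\frac{C_\nu k}{\tau\sqrt h},\qquad\|Q_{u\iota}-\mathbb EQ_{u\iota}\|_\nu\le C_\nu\sqrt{k/h}.$$
By independence and (7), each of the $N$ centered summands of $\tilde z$ has $\nu$-norm at most
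$$\frac{C_\nu}{N\tau\varepsilon}\Big\{\sqrt{\frac kh}+\frac k{\tau\sqrt h}\Big(\tau\varepsilon+\sqrt{\frac kh}\Big)\Big\}\le C_\nu\sqrt{k/N}.$$
Each summand of $\Delta$ has $\nu$-norm at most
$$\frac{C_\nu}N\Big\{\frac k{\tau\sqrt h}+\frac{k^2}{\tau^2h}\Big\}\le\frac{C_\nu k\varepsilon}{\sqrt N}\le C_\nu\sqrt{k/N}.$$
Apply (FN) to both sums with $x=1/4$. The last term in (FN) is at most $C_\nu nk^{-(2s-1)\nu/2}$, and $\nu$ is arbitrary. Since $|\mathbb Ez|\le C\tau\varepsilon$, the lemma follows. ∎

*Proof of Theorem 1.* Put $\eta=Nh$ and $\delta=\tau\varepsilon$, so that $\eta\delta^2\ge ck$ by (7). On the event of Lemma 1, (8) gives
$$\tfrac14|\theta|^2-D_0^2\delta^2\ \le\ \eta^{-1}\{L_n(g)-L_n(g_0)\}\ \le\ 2|\theta|^2+D_0^2\delta^2.\tag{9}$$

(i) Integrate in the variable $\theta$. The ball $\{|\theta|\le\delta\}$ has volume at least $(\delta/\sqrt k)^k$, and $|\beta-\beta_0|\le\varepsilon$ on it. Also
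$$\int_{|\theta|>D'\delta}e^{-\eta|\theta|^2/4}\,d\theta\le e^{-\eta D'^2\delta^2/8}(8\pi/\eta)^{k/2}.$$
Therefore
$$\Pi(|\theta|>D'\delta\mid\mathcal D_n)\le e^{C_2k}\Big(\frac{8\pi k}{\eta\delta^2}\Big)^{k/2}\exp\{\eta\delta^2(2D_0^2+2-D'^2/8)\}.$$
This is at most $e^{-k}$ for a large constant $D'$. The first claim follows from $\|g-g_0\|\le|\theta|/\tau+C\varepsilon$. The second follows because $\|g-g_0\|\le C\sqrt k$ on the support of the prior.

(ii) For large $D$, every $g\in\Theta\setminus\{g_0\}$ has $|\theta|\ge\tau(D-C)\varepsilon\ge D\delta/2$. Moreover $\log|\Theta|\le Ck$. By (9), for large $D$,
$$\sum_{g\ne g_0}e^{L_n(g_0)-L_n(g)}\le e^{-k}$$
on the event of Lemma 1. This bounds both the score and the posterior mass outside $g_0$. Off that event the score is at most $\log|\Theta|+2\sup_{\mathcal G}|L_n|$, whose second moment is at most $n^C$. The Cauchy–Schwarz inequality completes the proof. ∎

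### 5.2. Proofs of Theorem 2 and Proposition 1

We first construct a family of distributions indexed by a matrix $A$. We then split $A$ into a small part seen by one batch and a remainder that is symmetric given that batch.

**The family.** Let $k=2^{j_*}$ now denote the power of 4 in $[D_3k_n,4D_3k_n)$, and put $p=k/D_2$ and $q=D_1p$. Here $D_1$ is a large integer, $D_2$ is a power of 4 that is large in terms of $D_1$, and $D_3\ge1$ is chosen last. Constants $C$ do not depend on $D_3$.

Partition level $j_*$ into sets $\mathcal A',\mathcal A,\mathcal L$ of sizes $q,q,p$ and a remainder. Do this so that the wavelets indexed by $\mathcal A\cup\mathcal L$ are supported on pairwise disjoint intervals $I_l$.

Let $F_0$ be the $4\times4$ matrix of left multiplication by the unit quaternion $(1+\mathbf i+\mathbf j+\mathbf k)/2$. It is orthogonal, and both $F_0$ and $F_0^2=F_0-I$ have entries $\pm1/2$. Let $F$ denote a block diagonal matrix, of whatever size is required, whose blocks equal the $p\times p$ tensor power of $F_0$. Then $F$ is orthogonal, and the entries of $F$ and $F^2$ are bounded by $p^{-1/2}$.

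Let $c_0>0$ be small and put $\gamma=c_0k^{-r-1/2}$. For $A\in(-1,1)^{q\times p}$ and $\bar A=A/\sqrt q$, define an operator $K_A$, block diagonal across levels, as follows.

- On $V_{J_0}$ it fixes the constants and multiplies their orthogonal complement by $c_0$.
- On level $j\ne j_*$ it is $c_02^{-jr}$ times the orthogonal Walsh–Hadamard matrix, whose entries are $\pm2^{-j/2}$.
- On level $j_*$, in the order of the partition, it is
$$\gamma\sqrt q\begin{pmatrix}F^2&F&0&0\\F&0&\bar A&0\\0&\bar A^\top&0&0\\0&0&0&F\end{pmatrix}.\tag{10}$$

Level $j$ contributes at most $Cc_02^{-j(r-1/2)}$ to the integral kernel $f_A(x,w)$ of $K_A$. For small $c_0$, therefore, $f_A$ is a density with values in $[1/2,3/2]$ and uniform marginals. With $f_0$ the kernel at $A=0$,
$$f_A=f_0+\gamma\sum_{a\in\mathcal A,\,l\in\mathcal L}A_{al}\chi_{al},\qquad\chi_{al}(x,w)=\phi_a(w)\phi_l(x)+\phi_l(w)\phi_a(x).$$
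The function $\chi_{al}$ is supported on the *cell* $(I_l\times I_a)\cup(I_a\times I_l)$ and has integral zero. The cells are disjoint, and their probabilities do not depend on $A$.

For $\beta\in\{-\delta,\delta\}^p$ put $g_\beta=\sum_{l\in\mathcal L}\beta_l\phi_l$. Here $\delta=c_1k^{-s-1/2}$, with $c_1$ so small that $g_\beta\in\mathcal G$. Under $P_{A,\beta}$, an observation has one of two equally likely types.

- A *first-stage* observation has $(X,W)\sim f_A$ and $Y=0$.
- An *outcome* observation has $(X,W)$ uniform and $Y=(K_Ag_\beta)(W)+e$, where $e\sim N(0,1)$ is independent of $(X,W)$.

Note that $K_Ag_\beta=\gamma\sum_{a\in\mathcal A}(A\beta)_a\phi_a$. Call $A$ *good* if the singular values of $\bar A$ lie in $[1/4,1]$.

**Lemma 2.** *If $A$ is good, then $P_{A,\beta}\in\mathcal F$ with $g_0=g_\beta$. If $A$ has i.i.d. entries with density $\frac34(1-u^2)$ on $(-1,1)$, then $A$ is good w.o.p.*

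*Proof.* Both $\mathbb E[Y\mid W]$ and $\mathbb E[g_\beta(X)\mid W]$ equal $(K_Ag_\beta)(W)/2$, so (1) holds. Assumption 1 holds because $f_{X,W}=(1+f_A)/2$ and $|U|\le|e|+C$.

Suppose that the upper $3\times3$ block of the matrix in (10) maps $(x_1,x_2,x_3)$ to $(y_1,y_2,y_3)$. With $y=y_2-F^{-1}y_1$, elimination gives
$$\bar A^\top\bar Ax_3=y_3+\bar A^\top y,\qquad x_2=\bar Ax_3-y,\qquad Fx_1=F^{-1}y_1-x_2 .$$
For good $A$, the inverse of that matrix is thus bounded by an absolute constant. Hence $K$ is injective and $\tau_J\ge c2^{-Jr}$. The left side of the last inequality in Assumption 3 is zero, by block diagonality.

Finally, by [21], Theorem 4.6.1, the singular values of a $q\times p$ matrix with i.i.d. bounded, centered entries of unit variance lie within $C(\sqrt p+x)$ of $\sqrt q$ with probability at least $1-2e^{-x^2}$. The entries of $A$ have variance $1/5$. Take $x=\sqrt p$ and $D_1$ large. ∎

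**The splitting.** From now on $A$ is random as in Lemma 2. Let $\mathcal X_t$ consist of the types and the pairs $(X_i,W_i)$ in batch $t$. For a given $(a,l)$, put $v_i=(\chi_{al}/f_0)(X_i,W_i)$ for first-stage observations and $v_i=0$ otherwise. Then $|v_i|\le Ck$, and $|\gamma v_i|\le1/2$ for large $n$. Define
$$\Lambda^t_{al}(u)=\sum_{i\in\text{batch }t}\log(1+\gamma uv_i),\qquad\varpi^t_{al}(u)=(1-u^2)e^{\Lambda^t_{al}(u)}.$$
Since the cells are disjoint, the entries of $A$ are independent given $\mathcal X_t$, with densities proportional to $\varpi^t_{al}$.

We use the auxiliary variable of slice sampling [18]. Draw independent uniform variables $\omega^t_{al}$ on $(0,1)$ and form the slices
$$\mathcal I^t_{al}=\{u\in(-1,1):\ \varpi^t_{al}(u)\ge\omega^t_{al}\varpi^t_{al}(A_{al})\}.$$
These are intervals, because $\varpi^t_{al}$ is strictly log-concave. Given $(\mathcal X_t,\mathcal I^t)$, the entries of $A$ are independent and uniform on their slices.

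Let $B^t$ be the matrix of midpoints of the slices, and let $R^t=A-B^t$. Then
$$\text{given }(\mathcal X_t,\mathcal I^t),\text{ the entries of }R^t\text{ are independent and symmetric about }0.\tag{11}$$
The endpoints $u_\pm$ of a slice have equal values of $\varpi$. Hence
$$|u_+^2-u_-^2|\le|\log(1-u_+^2)-\log(1-u_-^2)|\le(u_+-u_-)\sup|\Lambda'|,$$
and so
$$|B^t_{al}|\le\sup_{|u|<1}|(\Lambda^t_{al})'(u)|\le\Gamma_t:=\gamma\Big|\sum_{i\in\text{batch }t}v_i\Big|+2\gamma^2\sum_{i\in\text{batch }t}v_i^2.\tag{12}$$

Let $\Psi_t$ be the matrix with entries $\gamma\phi_a(W_i)$, where $i$ runs over the outcome observations of batch $t$ and $a\in\mathcal A$. Let $\mathsf B$ be the $n\times p$ matrix whose rows for these observations are those of $\Psi_tB^t$. Its rows for first-stage observations are zero.

**Lemma 3.** *For a constant $C_3$ that does not depend on $D_3$, w.o.p.*
$$\|\mathsf B\|_{\rm op}^2\le\lambda:=C_3\,kn\gamma^2\min(1,b\gamma^2).$$

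*Proof.* Column $l$ of $\mathsf B$ is $\sum_a\xi_{al}$, where $\xi_{al}\in\mathbb R^n$ has entry $\gamma\phi_a(W_i)B^t_{al}$ at an outcome observation $i$ of batch $t$. Thus
$$|\xi_{al}|^2=\gamma^2\sum_t(B^t_{al})^2\,\Omega_t,$$
where $\Omega_t$ is the sum of $\phi_a(W_i)^2$ over the outcome observations of batch $t$.

*Step 1.* We show that w.o.p.
$$\max_{a,l}|\xi_{al}|^2\le\rho^2:=Cn\gamma^2\min(1,b\gamma^2).$$
If $b\gamma^2\ge1$, this follows from $|B^t_{al}|\le1$ and Bernstein's inequality for $\sum_t\Omega_t$.

Suppose that $b\gamma^2<1$, and condition on $A$. For a first-stage observation, $|\mathbb Ev_i|\le C\gamma$ and $\mathbb Ev_i^2\le C$. Since $|\gamma v_i|\le1/2$, it follows that, given the types,
$$\mathbb E\Gamma_t^2\le C(b\gamma^2+b^2\gamma^4)\le Cb\gamma^2 .$$
Given the types, $\Gamma_t$ and $\Omega_t$ are independent and $\mathbb E\Omega_t\le b$. Hence $\mathbb E[\Gamma_t^2\Omega_t]\le Cb^2\gamma^2$.

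By Bernstein's inequality, w.o.p. and for all $t,a,l$,
$$\Gamma_t\le C\gamma(\sqrt b+k)\log^2n,\qquad\Omega_t\le C(b+k)\log^2n .$$
Thus $\Gamma_t^2\Omega_t\le\bar\zeta:=C\gamma^2(b+k^2)^2\log^6n$. Apply Bernstein's inequality to the independent variables $\min(\Gamma_t^2\Omega_t,\bar\zeta)$. It gives, w.o.p.,
$$\sum_t\Gamma_t^2\Omega_t\le Cnb\gamma^2+C\bar\zeta\log^2n .$$
In the present case $(b+k^2)^2\le Ck^{4r+2}$, whereas $nb\ge k_n^{2s+4r+2}$. So the second term is $o(nb\gamma^2)$, and the claim follows from (12).

*Step 2.* Let $\mathcal H$ be generated by the types, the pairs $(X_i,W_i)$ of the outcome observations, and the cell, if any, of each first-stage observation. Then $\mathcal H$ is independent of $A$.

Given $\mathcal H$, the vector $\xi_{al}$ is a function of $A_{al}$, of the positions of the first-stage observations in cell $(a,l)$, and of $(\omega^t_{al})_t$. These collections are conditionally independent across $(a,l)$.

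The vectors $\xi_{al}$ are also conditionally centered. Indeed $B^t=\mathbb E[A\mid\mathcal X_t,\mathcal I^t]$, and the part of $\mathcal H$ that comes from other batches is independent of $(A,\mathcal X_t,\mathcal I^t)$. Therefore $\mathbb E[B^t\mid\mathcal H]=\mathbb E[A\mid\mathcal H]=0$.

Put $\xi'_{al}=\xi_{al}1\{|\xi_{al}|\le\rho\}$ and $\xi''_{al}=\xi'_{al}-\mathbb E[\xi'_{al}\mid\mathcal H]$. Let $\mathsf B''$ have columns $\sum_a\xi''_{al}$. The ratio $|\xi_{al}|/\rho$ is always at most a power of $n$. Step 1 and Markov's inequality therefore give $\sum_{a,l}|\mathbb E[\xi'_{al}\mid\mathcal H]|\le\rho$ w.o.p. Hence $\|\mathsf B-\mathsf B''\|_{\rm op}\le\rho$ w.o.p.

For a unit vector $y\in\mathbb R^p$, let $S_a=\sum_ly_l\xi''_{al}$. These vectors have disjoint supports and are independent given $\mathcal H$. By (P), $\mathbb P(|S_a|>x\mid\mathcal H)\le2e^{-x^2/(8\rho^2)}$, which implies $\mathbb E[e^{|S_a|^2/(16\rho^2)}\mid\mathcal H]\le3$. Since $|\mathsf B''y|^2=\sum_a|S_a|^2$,
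$$\mathbb P(|\mathsf B''y|^2>64q\rho^2)\le3^qe^{-4q}.$$
Take a union bound over a $1/2$-net of the sphere with at most $5^p$ points. It gives $\|\mathsf B''\|_{\rm op}\le16\sqrt q\,\rho$, except with probability $e^{-q}$. ∎

*Proof of Theorem 2.* By the Varshamov–Gilbert bound, there is $\mathcal B\subset\{-\delta,\delta\}^p$ with $\log|\mathcal B|\ge p/8$ and pairwise Hamming distances at least $p/4$. Put $\Theta_n=\{g_\beta:\beta\in\mathcal B\}$. We have
$$\lambda\delta^2\le C\min(nk^{-2s-2r-1},\ nbk^{-2s-4r-2})\le C/D_3 .$$
Fix $D_3$ so that $\lambda\delta^2\le1/8$. Then $\Theta_n$ has separation at least $\delta\sqrt p\ge c\varepsilon_n$, and $\log|\Theta_n|\ge c\varepsilon_n^{-1/s}$.

*Step 1 (coupling).* Let $\Xi=(A,(\mathcal X_t,\mathcal I^t)_{t\le m})$. Let $\mathcal E$ be the event that $A$ is good and $\|\mathsf B\|_{\rm op}^2\le\lambda$. It is determined by $\Xi$ and holds w.o.p.

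Independently of $\Xi$ and of each other, draw $\beta$ uniformly from $\mathcal B$, $e_0\sim N(0,I_p)$ and $e_1\sim N(0,I_n)$. Put
$$T=\beta+\lambda^{-1/2}e_0 .$$
Generate the outcomes with the noise vector
$$e=\lambda^{-1/2}\mathsf Be_0+(I-\mathsf B\mathsf B^\top/\lambda)^{1/2}e_1\ \text{ on }\mathcal E,\qquad e=e_1\ \text{ off }\mathcal E .$$
Given $(\Xi,\beta)$, this vector is standard normal. Given $(A,\beta)$, the data are therefore an i.i.d. sample from $P_{A,\beta}$.

On $\mathcal E$, given $(\Xi,\beta,T)$, the outcomes in batch $t$ have law
$$N\Big(\Psi_tR^t\beta+\Psi_tB^tT,\ \big(I-\Psi_tB^t(\Psi_tB^t)^\top/\lambda\big)_+\Big),\tag{13}$$
where $(\cdot)_+$ denotes the positive part of a symmetric matrix. Put $Z_t^*=Z_t$ on $\mathcal E$. Off $\mathcal E$, let $Z_t^*$ have the same $\mathcal X_t$, with outcomes drawn from (13).

The pair $(\beta,T)$ is independent of $\Xi$. By (11), the law of $R^t\beta$ given $(\mathcal X_t,\mathcal I^t)$ is the same for all $\beta\in\{-\delta,\delta\}^p$. Consequently *the law of each single batch $Z_t^*$ given $(\beta,T)$ depends on $T$ alone*. Because the loss is additive, only these marginal laws matter. Thus
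$$L^*(g)=\sum_t\mathbb E[\ell_t(g;Z_t^*)\mid\beta,T]$$
is a function of $g$ and $T$ alone.

*Step 2 (convexity).* For $L:\Theta_n\to\mathbb R$, put
$$S(L,\beta)=\log\sum_{g\in\Theta_n}e^{L(g_\beta)-L(g)} .$$
This is nonnegative, convex in $L$, and 2-Lipschitz for the maximum norm. The logarithmic score is $S(L_n,\beta)$.

Let $\bar L=\mathbb E[L_n\mid\beta,T,\mathcal E]$. Since $\mathcal E$ is independent of $(\beta,T)$, Jensen's inequality gives
$$\mathbb E[S(L_n,\beta)\mid\mathcal E]\ge\mathbb E\,S(\bar L,\beta).$$
Let $G=\max_g|\sum_t\ell_t(g;Z_t^*)|$. By (13) and polynomial boundedness, $\mathbb EG^2$ is at most a power of $n$. Bounding the conditional covariance of $\sum_t\ell_t(g;Z_t^*)$ and $1_{\mathcal E}$ by the Cauchy–Schwarz inequality, we get
$$\max_g|\bar L(g)-L^*(g)|\le\Big\{\mathbb E[G^2\mid\beta,T]\,\frac{\mathbb P(\mathcal E^c)}{\mathbb P(\mathcal E)}\Big\}^{1/2}.$$
The right side has expectation $o(1)$. Hence $\mathbb E[S(L_n,\beta)\mid\mathcal E]\ge\mathbb E\,S(L^*,\beta)-o(1)$.

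*Step 3 (entropy).* The quantity $S(L^*,\beta)$ is the logarithmic score of a distribution on $\mathcal B$ that depends only on $T$. Its expectation is at least the conditional entropy of $\beta$ given $T$. The mutual information of $\beta$ and $T$ is at most $\lambda p\delta^2/2\le p/16$. Therefore
$$\mathbb E\,S(L^*,\beta)\ge\log|\Theta_n|-p/16\ge\tfrac12\log|\Theta_n| .$$
By Lemma 2 and $S\ge0$, for large $n$,
$$\mathcal S_n(\ell,\Theta_n)\ge\mathbb E[S(L_n,\beta)1\{A\text{ good}\}]\ge\mathbb P(\mathcal E)\,\mathbb E[S(L_n,\beta)\mid\mathcal E]\ge\tfrac13\log|\Theta_n| .$$

For the last assertion, write $S$ for the score and put $x=\frac14\log|\Theta_n|$. Then
$$\mathbb E_PS\le x+(\mathbb E_PS^2)^{1/2}P(S\ge x)^{1/2},$$
and $\mathbb E_PS^2$ is at most a power of $n$, uniformly over $\mathcal F$. Comparison with the preceding display proves the assertion. ∎

*Proof of Proposition 1.* Take a unit function $\psi\in V_{J_0}$ orthogonal to the constants. Put $g_\pm=\pm\delta\psi$, with $\delta>0$ fixed and so small that $g_\pm\in\mathcal G$.

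Define $K_+$ and $K_-$ like $K_A$, but with Walsh–Hadamard blocks at all levels and with $K_\pm\psi=\pm c_0\psi$. For signs $\epsilon,\epsilon'$, draw first-stage observations from the kernel of $K_\epsilon$, and let outcome observations have $Y=\epsilon'c_0\delta\psi(W)+e$. As in Lemma 2, this distribution is in $\mathcal F$, with $g_0=g_{\epsilon\epsilon'}$.

Construct the four samples on one probability space with the same types. Let the first-stage observations depend only on $\epsilon$, and the outcome observations only on $\epsilon'$. We may assume that both points have positive prior mass. Since $b=1$, the log posterior odds of $g_+$ have the form $O_{\epsilon\epsilon'}=S_\epsilon+S'_{\epsilon'}$. Hence
$$O_{++}+O_{--}=O_{+-}+O_{-+}.$$
The two terms on the left cannot both be positive while the two on the right are both negative. So at least one of the four posteriors always gives its true function mass at most $1/2$. ∎

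### 5.3. Proof of Theorem 3

Write $\phi=\phi^J$. Let $\mathcal T$ be the space of $v\in L_2(P)$ with $\mathbb E[v\mid W]=\mathbb E[vU\mid W]=0$. By (6), the projection on $\mathcal T$ maps bounded functions to bounded functions. So $\mathcal T$ has an orthonormal basis $v^{(1)},v^{(2)},\dots$ of bounded functions. Let $\tilde\phi$ be the coordinatewise projection of $\phi(X)$ on $\mathcal T$.

*Step 1 (a symmetry constraint).* For bounded $v\in\mathcal T$ and small $t\in\mathbb R$, $\theta\in\mathbb R^k$, put
$$\mu_t(W)=\mu(W)+t\,\mathbb E[\tilde\phi v\mid W],\qquad c_{t,\theta}(W)=\frac{\theta^\top\mu_t(W)}{\sigma^2(W)-\theta^\top\mathbb E[\phi(X)U\mid W]} .$$
Consider the law with density $1+tv+c_{t,\theta}(W)U$ with respect to $P$. It satisfies the moment restriction at $\beta_0+\theta$, because
$$\mathbb E[(U-\theta^\top\phi(X))(1+tv+c_{t,\theta}U)\mid W]=0 .$$
With a subscript $i$ for evaluation at the $i$th observation, (R2) gives
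$$\mathbb E\Big[\nabla\ell(\beta_0+\theta;Z)\prod_{i=1}^b(1+tv_i+c_{t,\theta}(W_i)U_i)\Big]=0 .$$
Differentiate in $\theta$ at zero, and put $\psi=-H^{-1}\nabla\ell(\beta_0;Z)$. We obtain
$$H^{-1}H_t=\mathbb E\Big[\psi\sum_i\frac{U_i\,\mu_t(W_i)^\top}{\sigma^2(W_i)}\prod_{i'\ne i}(1+tv_{i'})\Big],\tag{14}$$
where $H_t=\mathbb E[\nabla^2\ell(\beta_0;Z)\prod_i(1+tv_i)]$ is symmetric.

Define
$$S_i=\frac{\mu(W_i)U_i}{\sigma^2(W_i)},\qquad\alpha(w)=\frac{\sum_i\mathbb E[\psi U_i\mid W_i=w]}{\sigma^2(w)},\qquad G(v)=\mathbb E\Big[\psi\sum_{i\ne i'}S_i^\top v_{i'}\Big].$$
Both sides of (14) are polynomials in $t$. Their constant and linear terms give
$$\mathbb E\Big[\psi\sum_iS_i^\top\Big]=\mathbb E[\alpha\mu^\top]=I,\qquad\mathbb E[\alpha\tilde\phi^\top v]+G(v)\in H^{-1}\mathrm{Sym},\tag{15}$$
where $\mathrm{Sym}$ is the space of symmetric $k\times k$ matrices.

Let $\mathsf P$ be the Frobenius projection on the orthogonal complement of $H^{-1}\mathrm{Sym}\,\Sigma^{1/2}$. Its range has codimension $k(k+1)/2$. The entries of $\alpha(W)\tilde\phi^\top$ lie in $\mathcal T$. By (15) and Parseval's identity,
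$$\sum_u\|G(v^{(u)})\Sigma^{1/2}\|_F^2\ \ge\ \sum_u\big\|\mathsf P\big(\mathbb E[\alpha\tilde\phi^\top v^{(u)}]\Sigma^{1/2}\big)\big\|_F^2\ =\ \mathbb E\|\mathsf P(\alpha\tilde\phi^\top\Sigma^{1/2})\|_F^2.\tag{16}$$

*Step 2 (counting dimensions).* By (15) and the matrix Cauchy–Schwarz inequality, $\mathbb E[\sigma^2\alpha\alpha^\top]\succeq\Sigma$.

By (6), the conditional correlation given $W$ between $U$ and any function of $X$ is bounded away from $\pm1$, and the conditional density of $X$ is bounded below. Hence $\mathbb E[\tilde\phi\tilde\phi^\top\mid W]\succeq cP_0$. Here $P_0$ is the projection of rank $k-1$ on the coefficient vectors of functions with integral zero.

Regard $\alpha\tilde\phi^\top\Sigma^{1/2}$ as a vector in $\mathbb R^{k^2}$. Its second moment matrix then dominates $c\,\Sigma\otimes\Sigma^{1/2}P_0\Sigma^{1/2}$.

Let $\lambda_l$ be the $l$th largest eigenvalue of $\Sigma$, and take $l=7k/8$. By interlacing, this tensor product has at least $l(l-1)$ eigenvalues that are at least $\lambda_l^2$. The span of the corresponding eigenvectors meets the range of $\mathsf P$ in dimension at least
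$$l(l-1)-k(k+1)/2\ge3k^2/32 .$$
So the right side of (16) is at least $ck^2\lambda_l^2$.

For $y\in\mathbb R^k$, (6) gives $y^\top\Sigma^{-1}y\le C_1^2\|K(y^\top\phi)\|^2$. The minimax characterization of eigenvalues then yields $\lambda_l\ge C_1^{-2}\kappa_{k/8}^{-2}$. This proves the bound on $\operatorname{tr}\Sigma$, and also
$$\sum_u\|G(v^{(u)})\Sigma^{1/2}\|_F^2\ge ck^2\kappa_{k/8}^{-4}.\tag{17}$$
If $b=1$, then $G=0$, which contradicts (17). Thus $b\ge2$.

*Step 3 (Bessel's inequality).* Since $\mathbb ES_i=0$, $\mathbb Ev_i=0$ and $\mathbb E[S_iv_i]=0$ for $v\in\mathcal T$, the coordinates of
$$b^{-1/2}\,\Sigma^{1/2}\sum_iS_i\qquad\text{and}\qquad\{b(b-1)\}^{-1/2}\,\Sigma^{1/2}\sum_{i\ne i'}S_iv^{(u)}_{i'},\quad u\ge1,$$
form an orthonormal system. Bessel's inequality and (15) give
$$\operatorname{tr}\mathcal V=b\,\mathbb E|\psi|^2\ge\operatorname{tr}\Sigma+\frac1{b-1}\sum_u\|G(v^{(u)})\Sigma^{1/2}\|_F^2 .$$
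Together with (17), this proves the theorem. ∎

## 6. Discussion

An attraction of quasi-Bayesian analysis is that it needs beliefs about the structural function only. In the NPIV model, this economy is compatible with coherence and the minimax rate only if the number of updates is at most of order $(\varepsilon_n^*)^{-2}$.

### 6.1. Scope of the lower bounds

The bounds concern updates of the form (3). They do not apply when the loss for a batch may use earlier data, for instance through a stored first stage. Nor do they apply when the prior is placed jointly on $g$ and $K$. They show that some such extension is needed for frequent updating at the minimax rate.

For $b\ge2$, Theorem 2 excludes faster rates in logarithmic score and with overwhelming probability. We have not shown that it also excludes them in mere probability for arbitrary irregular losses. Proposition 1 does so for $b=1$, and Theorem 3 gives the corresponding variance bound for regular losses.

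### 6.2. Direction of future research

The split loss uses $n$, $s$ and $r$, and we make no claim about the coverage of its credible sets. An adaptive and calibrated version would be useful. It would also be of interest to find the exact constant in Theorem 3, and to extend the results to nonlinear restrictions such as instrumental quantile regression.
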